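# The price of averaging in the semi-proximal ADMM for sparse and low-rank optimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The last iterate of the semi-proximal alternating direction method of multipliers (sPADMM) converges at the rate $O(1/\sqrt K)$, and the average of all iterates at the rate $O(1/K)$. Accelerated variants are motivated by the belief that averaging destroys sparsity and low rank. In this paper, we determine how much it must destroy. We first show that a randomized average of only $N\le K^{2/3}$ iterates converges at the rate $O(K^{-1/2}N^{-3/4})$. Then we prove that no affine combination of $N$ iterates does better in the worst case, even with weights tailored to the problem. Reaching the accuracy $O(1/K)$ by averaging therefore costs rank $\Theta(K^{2/3})$ in nuclear norm problems. The cost rises to $\Theta(K)$ if the weights are fixed deterministically in advance. For $\ell_1$ problems, the optimal rate with $O(N)$ extra nonzeros is $K^{-1/2}N^{-1}$, so the cost is $\Theta(\sqrt K)$ nonzeros. Finally, we show that the cost stays bounded for the accelerated sPADMM of Liu, Chen and Bai.

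## 1 Introduction

We are concerned with the linearly constrained convex problem
$$
\min_{x\in\mathcal X,\,y\in\mathcal Y}\{f(x)+g(y)\mid Ax+By=c\},\tag{1}
$$
where $\mathcal X,\mathcal Y,\mathcal Z$ are Euclidean spaces, $f$ and $g$ are closed proper convex, $A$ and $B$ are linear maps into $\mathcal Z$, and $c\in\mathcal Z$. Whenever sparsity or rank is discussed, we assume that $\mathcal Y=\mathcal Y_1\times\mathcal Y_2$ and
$$
g(y)=\|y_1\|_\diamond+g_2(y_2).\tag{2}
$$
Here $\|\cdot\|_\diamond$ is the $\ell_1$ norm of a vector (the *sparse case*) or the nuclear norm of a matrix (the *low-rank case*). Accordingly, $\nu(y)$ denotes the number of nonzeros or the rank of $y_1$.

A standard solver for (1) is the ADMM [1, 2], or its semi-proximal extension sPADMM [3]. In objective value and feasibility, the average of the first $K$ ADMM iterates has error $O(1/K)$ [4, 5]. The last iterate has error $O(1/\sqrt K)$, and this exponent cannot be improved [6]. Liu, Chen and Bai [7, Theorem 1] extended the last-iterate bound to the sPADMM.

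It is often remarked that an average loses the sparsity or low rank of its terms [7, 8, 9]. For this reason, Li and Lin [9] designed an ADMM with a non-ergodic $O(1/K)$ rate, and [7] developed it into the accelerated sPADMM (AsPADMM). Other methods with this non-ergodic rate appear in [10, 11].

To our knowledge, the loss itself has not been quantified. Known bounds on support and rank concern individual iterates [12, 13]. The recent lower bound of [14] concerns the KKT residual of the last iterate and of the uniform average. For the subgradient method, [15] studies the best point in the convex hull of all iterates, with no restriction on its structure. If only $N$ iterates may be used, Maurey's sampling argument [16] gives the error $O(K^{-1/2}N^{-1/2})$, which reaches $O(1/K)$ only when $N$ is of order $K$. This leaves a basic question: *how sparse, or of how low a rank, can an accurate average of sPADMM iterates be?*

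In this paper, we answer this question with matching upper and lower bounds. The table gives the worst-case growth of $\nu$ for an output with error $O(1/K)$, when the problem constants of Section 2 are bounded.

| Output after $K$ iterations | Nonzeros | Rank |
|---|---|---|
| Best combination of sPADMM iterates with weights fixed in advance | $\Theta(K^{1/2})$ | $\Theta(K)$ |
| Best combination with random or problem-dependent weights | $\Theta(K^{1/2})$ | $\Theta(K^{2/3})$ |
| Last iterate of the AsPADMM | $O(1)$ | $O(1)$ |

We also obtain the full trade-off between the non-ergodic and ergodic rates. The upper bound $K^{2/3}$ combines stratified sampling, a classical device in quadrature [17], with an estimate of the second differences of the multipliers. The lower bounds rest on a construction that places any slowly varying stationary sequence inside the multiplier sequence of an ADMM run.

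Section 2 fixes the notation. Section 3 gives the convergence rates of the averages, and Section 4 proves their optimality. Section 5 treats the AsPADMM, Section 6 gives applications, and Section 7 concludes.

## 2 Preliminaries

Fix $\lambda>0$ and self-adjoint operators $\mathcal S\succeq0$ on $\mathcal X$ and $\mathcal T\succeq0$ on $\mathcal Y$. Write $w=(x,y)$ and $u=(x,y,z)$. We assume that (1) has a KKT point $u^*$, that is,
$$
Ax^*+By^*=c,\qquad p^*:=A^*z^*\in\partial f(x^*),\qquad q^*:=B^*z^*\in\partial g(y^*).
$$
Define $F(w):=f(x)+g(y)$, $r(w):=Ax+By-c$, and
$$
\mathcal L_\lambda(x,y,z):=F(w)-\langle z,r(w)\rangle+\tfrac\lambda2\|r(w)\|^2,\qquad G(w):=F(w)-F(w^*)-\langle z^*,r(w)\rangle .
$$
The function $G$ is convex and nonnegative, so
$$
|F(w)-F(w^*)|\le G(w)+\|z^*\|\,\|r(w)\|.\tag{3}
$$
For an initial point $u^0$, put
$$
\|u\|_H^2:=\|x\|_{\mathcal S}^2+\|y\|_{\mathcal T}^2+\lambda\|By\|^2+\tfrac1\lambda\|z\|^2,\qquad R:=\|u^0-u^*\|_H,\qquad \beta^2:=\lambda\|B\|^2+\|\mathcal T\|.
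$$
Backward differences are written $\Delta a^k:=a^k-a^{k-1}$.

Under (2), let $\sigma_1\ge\sigma_2\ge\cdots$ denote the sorted absolute entries, or the singular values, of an element of $\mathcal Y_1$. For any $\delta\in(0,1]$, define
$$
n_\delta:=\#\{i:\sigma_i(q_1^*)>1-\delta\},\qquad \Lambda:=\beta^2R^2/\delta^2 .
$$
Under strict complementarity, $n_\delta=\nu(y^*)$ for small $\delta$. We do not need that assumption. The next lemma is a simple version of the perturbation arguments in [12, 13].

**Lemma 1.** *If $q\in\partial g(y)$, then $\nu(y)\le n_\delta+\|q-q^*\|^2/\delta^2$.*

*Proof.* Since $q_1$ is a subgradient of $\|\cdot\|_\diamond$ at $y_1$, we have $\sigma_i(q_1)=1$ for $i\le\nu(y)$. Thus $\sigma_i(q_1)-\sigma_i(q_1^*)\ge\delta$ for $n_\delta<i\le\nu(y)$. Now apply Mirsky's inequality $\sum_i(\sigma_i(q_1)-\sigma_i(q_1^*))^2\le\|q_1-q_1^*\|^2$ [18]. ∎

## 3 Convergence rates of averaged semi-proximal ADMM

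We use the unit dual step length and assume that the subproblems have unique solutions.

> **Algorithm 1** (sPADMM [3]). For $k=0,1,\dots$:
> 1. $x^{k+1}:=\arg\min_x\ \mathcal L_\lambda(x,y^k,z^k)+\frac12\|x-x^k\|_{\mathcal S}^2$;
> 2. $y^{k+1}:=\arg\min_y\ \mathcal L_\lambda(x^{k+1},y,z^k)+\frac12\|y-y^k\|_{\mathcal T}^2$;
> 3. $z^{k+1}:=z^k-\lambda\, r(w^{k+1})$.

Equivalently, for $k\ge1$,
$$
\begin{aligned}
r^k&:=r(w^k)=-\Delta z^k/\lambda,\\
p^k&:=A^*(z^k+\lambda B\Delta y^k)-\mathcal S\Delta x^k\in\partial f(x^k),\\
q^k&:=B^*z^k-\mathcal T\Delta y^k\in\partial g(y^k).
\end{aligned}\tag{4}
$$

The following lemma is proved in Appendix A. Parts (i) and (ii) follow the arguments of [4, 7, 19]. Part (iii) says that the residual changes slowly, although $f$ and $g$ may be nonsmooth.

**Lemma 2.** *For Algorithm 1 and all $n\ge2$:*

(i) $\|u^k-u^*\|_H\le R$ *and* $\|q^k-q^*\|\le\beta R$ *for* $k\ge1$, *and* $\sum_{k\ge1}G(w^k)\le R^2/2$;

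(ii) $\|\Delta u^n\|_H\le2R/\sqrt n$ *and* $\|\Delta q^{n+1}\|\le2\beta R/\sqrt n$;

(iii) $\lambda\sum_{k\ge n+2}\|\Delta r^k\|^2\le24R^2/n$.

Part (iii) suggests representing a block of consecutive iterates by one random member. The indices below can be drawn before the run, so only a running sum is stored.

> **Algorithm 2** (thinned average). **Input:** integers $K\ge8$ and $1\le N\le K^{2/3}$.
> 1. Set $h:=\lfloor\frac12K^{1/2}N^{-1/4}\rfloor$, $L:=Nh$ and $M:=\lfloor K/(2L)\rfloor$.
> 2. Draw $n$ uniformly from $\{K-L,K-2L,\dots,K-ML\}$.
> 3. For $j=1,\dots,N$, independently draw $k_j$ uniformly from $\{n+(j-1)h+1,\dots,n+jh\}$.
> 4. Run Algorithm 1 and return $\bar w:=\frac1N\sum_{j=1}^Nw^{k_j}$.

**Theorem 1.** *For any closed proper convex $f$ and $g$, the output of Algorithm 2 satisfies*
$$
\big(\mathbb E\|r(\bar w)\|^2\big)^{1/2}\le\frac{10R}{\sqrt\lambda\,K^{1/2}N^{3/4}},\qquad
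\mathbb E|F(\bar w)-F(w^*)|\le\frac{2R^2}{K}+\frac{10R\|z^*\|}{\sqrt\lambda\,K^{1/2}N^{3/4}} .
$$
*Under (2), every outcome satisfies $\nu(\bar y)\le N(n_\delta+\Lambda)$.*

*Proof.* Let $s:=K^{1/2}N^{-1/4}$. Since $s\ge K^{1/3}\ge2$, we have $s/4\le h\le s/2$. Hence $L\le K/2$ and $K/4\le ML\le K/2$. By convexity and Lemma 2(i),
$$
\mathbb E\,G(\bar w)\le\frac1{ML}\sum_{k\ge1}G(w^k)\le\frac{2R^2}{K}.
$$

Condition on $n$. By (4), the mean of $r(\bar w)$ is $(z^n-z^{n+L})/(\lambda L)$, whose norm is at most $2R/(\sqrt\lambda L)$. If $k$ and $l$ lie in the $j$-th block, then
$$
\|r^k-r^l\|^2\le h\sum_{i=n+(j-1)h+2}^{n+jh}\|\Delta r^i\|^2 .
$$
The variance of $r^{k_j}$ is at most half of the right-hand side. By independence, the conditional variance of $r(\bar w)$ is at most $\frac{h}{2N^2}\sum_{i=n+2}^{n+L}\|\Delta r^i\|^2$.

Now average over the $M$ values of $n$, and apply Lemma 2(iii) at the index $K-ML\ge K/2$. This gives
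$$
\lambda\,\mathbb E\|r(\bar w)\|^2\le\frac{4R^2}{L^2}+\frac{h}{2N^2M}\cdot\frac{48R^2}{K}
\le\frac{4R^2}{N^2h^2}+\frac{96h^2R^2}{NK^2}\le\frac{(64+24)R^2}{KN^{3/2}} .
$$
The objective bound follows from (3). The last claim follows from Lemma 1, Lemma 2(i) and the subadditivity of $\nu$. ∎

In the sparse case, consecutive iterates largely share their supports, and a plain tail average gives a better trade-off.

**Theorem 2.** *In the sparse case, let $K\ge8$ and $1\le N\le\sqrt K$. Let $\bar w$ be the average of the last $L:=\lfloor N\sqrt K/2\rfloor$ of the iterates $w^1,\dots,w^K$. Then $\nu(\bar y)\le n_\delta+4N\Lambda$, and*
$$
\|r(\bar w)\|\le\frac{8R}{\sqrt\lambda\,K^{1/2}N},\qquad |F(\bar w)-F(w^*)|\le\frac{2R^2+8R\|z^*\|/\sqrt\lambda}{K^{1/2}N}.
$$

*Proof.* As above, $\|r(\bar w)\|\le2R/(\sqrt\lambda L)$ and $G(\bar w)\le R^2/(2L)$. Since $L\ge N\sqrt K/4$, the error bounds follow.

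Put $n:=K-L\ge K/2$ and $e^k:=q_1^k-q_1^*$. Let $J$ be the set of coordinates $i$ with $\bar y_{1,i}\ne0$ and $|q^*_{1,i}|\le1-\delta$. For each $i\in J$, some $k\in(n,K]$ has $y^k_{1,i}\ne0$, and then $|e_i^k|\ge\delta$. Therefore
$$
\delta^2\le(e_i^{n+1})^2+\sum_{k=n+2}^K|\Delta e_i^k|\,|e_i^k+e_i^{k-1}| .
$$
Summing over $J$ and using the Cauchy–Schwarz inequality and Lemma 2, we get
$$
\delta^2|J|\le\beta^2R^2+L\cdot\frac{2\beta R}{\sqrt n}\cdot2\beta R\le(1+3N)\beta^2R^2 .
$$
Since $\nu(\bar y)\le n_\delta+|J|$, the claim follows. ∎

## 4 Optimality of the convergence rates

Both trade-offs are optimal already for the classical ADMM. An *instance* in this section is a problem
$$
\min\{f(x)+g(y)\mid y-x=0\}\tag{5}
$$
together with an initial point, where:

- $f$ is a maximum of finitely many affine functions;
- $g$ has the form (2), with $g_2$ the indicator function of a subspace;
- $u^*=0$ is a KKT point.

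Algorithm 1 is run with $\lambda=1$ and $\mathcal S=\mathcal T=0$. Taking $\delta=1$ gives $n_\delta=0$ and $\Lambda=R^2$.

A *combination* is a point $\bar w=\sum_{k=1}^Ka_kw^k$ with $\sum_ka_k=1$. The weights may be negative, and $\|a\|_0$ counts the nonzero ones.

**Theorem 3.** *There is an absolute constant $C$ such that the following hold for all integers $K\ge18$ and $1\le N\le K$.*

(a) *There is a low-rank instance with $R\le C$ on which every combination satisfies $\nu(\bar y)=\|a\|_0$, and*
$$\nu(\bar y)\le N\quad\Longrightarrow\quad\|r(\bar w)\|\ge\frac1{48K^{1/2}N^{3/4}} .$$

(b) *There is a sparse instance with $R\le C$ on which every combination satisfies*
$$\nu(\bar y)\le N\quad\Longrightarrow\quad\|r(\bar w)\|\ge\frac1{16K^{1/2}N} .$$

(c) *For any given weights with $\|a\|_0=N$, there is a low-rank instance with $R\le C$ on which $\nu(\bar y)=N$ and*
$$\|r(\bar w)\|\ge\frac1K\Big(\frac KN\Big)^{1/4}.$$

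In particular, a guarantee $\|r(\bar w)\|=O(1/K)$ forces $N=\Omega(K^{2/3})$, $N=\Omega(K^{1/2})$ and $N=\Omega(K)$, respectively. Part (c) shows that the random indices in Algorithm 2 cannot be replaced by any fixed pattern.

### 4.1 Prescribing the iterates

Fix $K\ge18$. A *path* consists of vectors $y^k,z^k$ ($0\le k\le K$) in a Euclidean space and numbers $\phi_1,\dots,\phi_K$. Guided by (4), we associate with it
$$
x^k:=y^k+\Delta z^k,\qquad p^k:=-z^k-\Delta y^k\quad(1\le k\le K),\qquad x^*=p^*:=0,\quad\phi_*:=0 .
$$
For distinct $k,l\in\{*,1,\dots,K\}$, let
$$
D(k,l):=\phi_l-\phi_k-\langle p^k,x^l-x^k\rangle .
$$
We compare $D$ with the positive function
$$
\omega(k,l):=\min\{(k-l)^2/K^2,\,1/K\},\qquad\omega(*,k)=\omega(k,*):=1/K .
$$

A path is *orthogonal* if $\langle y^k,z^l\rangle=0$ for all $k,l$. The *direct sum* of paths concatenates their vectors and adds their numbers $\phi_k$. It preserves orthogonality and adds the functions $D$.

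The first lemma is the usual convex interpolation argument [20].

**Lemma 3.** *Suppose a path satisfies $D\ge0$. Let $g$ be closed proper convex, with $0\in\partial g(0)$ and $z^k\in\partial g(y^k)$ for $1\le k\le K$. Define*
$$f(x):=\max_{k\in\{*,1,\dots,K\}}\{\phi_k+\langle p^k,x-x^k\rangle\}.$$
*Then $0$ is a KKT point of (5), and the ADMM started at $(y^0,z^0)$ generates $(x^k,y^k,z^k)$ for $1\le k\le K$.*

*Proof.* Since $D\ge0$, the $l$-th affine function attains the maximum at $x^l$. Hence $p^l\in\partial f(x^l)$, including for $l=*$. So the origin is a KKT point and (4) holds. The subproblems are strongly convex, so (4) determines the iterates. ∎

Call $\xi^0,\dots,\xi^K$ a *slow stationary sequence* if $\langle\xi^k,\xi^l\rangle$ depends only on $k-l$, and
$$
\|\Delta\xi^k\|^2\le4/K,\qquad\|\Delta^2\xi^k\|^2\le16/K^2 .
$$
Such a sequence is a superposition of rotations, like the two-subspace examples in [6]. On its own it slightly violates $D\ge0$. We compensate by adding one damped path, which we call the *carrier*.

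**Lemma 4.** (i) *For every slow stationary sequence, the vectors $y^k=(\xi^k,0)$ and $z^k=(0,\xi^k)$ form, with suitable $\phi_k$, an orthogonal path with $D\ge-8\omega$.*

(ii) *There is an orthogonal path, the carrier, with $D\ge17\omega$ and $\|y^0\|^2+\|z^0\|^2\le34\cdot4^{18}$.*

*Proof.* For $\gamma\in(0,1]$, set $y^k=\gamma^k(\xi^k,0)$, $z^k=\gamma^k(0,\xi^k)$ and $\phi_k=\frac12\langle p^k,x^k\rangle$. Then
$$
x^l=\gamma^{l-1}(\gamma\xi^l,\ \gamma\xi^l-\xi^{l-1}),\qquad p^k=-\gamma^{k-1}(\gamma\xi^k-\xi^{k-1},\ \gamma\xi^k).
$$
By stationarity, $\langle p^k,x^l\rangle=\gamma^{k+l-1}\Gamma(k-l)$, where
$$
\Gamma(k-l):=2(1-\gamma)\langle\xi^k,\xi^l\rangle-\langle\Delta\xi^k,\Delta\xi^l\rangle .
$$
Consequently,
$$
\begin{aligned}
D(*,k)=D(k,*)&=\tfrac12\gamma^{2k-1}\Gamma(0),\\
D(k,l)&=\tfrac12(\gamma^{2k-1}+\gamma^{2l-1})\Gamma(0)-\gamma^{k+l-1}\Gamma(k-l).
\end{aligned}\tag{6}
$$
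Slowness gives $\|\Delta\xi^k-\Delta\xi^l\|^2\le16\,\omega(k,l)$. Hence
$$
\Gamma(0)-\Gamma(k-l)=(1-\gamma)\|\xi^k-\xi^l\|^2-\tfrac12\|\Delta\xi^k-\Delta\xi^l\|^2\ge(1-\gamma)\|\xi^k-\xi^l\|^2-8\omega(k,l).\tag{7}
$$
For $\gamma=1$ we also have $\Gamma(0)\ge-4/K$, which proves (i).

For (ii), choose unit vectors with $\langle\xi^k,\xi^l\rangle=e^{-(k-l)^2/K}$. They exist because the Gaussian kernel is positive definite. This sequence is slow, since
$$
\|\Delta\xi^k\|^2=2-2e^{-1/K}\le2/K,\qquad\|\Delta^2\xi^k\|^2=6-8e^{-1/K}+2e^{-4/K}\le16/K^2 .
$$
Moreover, $\|\xi^k-\xi^l\|^2\ge K\omega(k,l)$, because $2(1-e^{-t})\ge\min\{t,1\}$ for $t\ge0$.

Take $\gamma=1-9/K\ge\frac12$. Then $\gamma^{2K}\ge4^{-18}$ and $\Gamma(0)\ge16/K$, while (7) gives $\Gamma(0)-\Gamma(k-l)\ge\omega(k,l)$. By (6) and the arithmetic–geometric mean inequality, $D\ge4^{-18}\omega$. Finally, multiply the vectors by $t:=(17\cdot4^{18})^{1/2}$ and the $\phi_k$ by $t^2$. ∎

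### 4.2 A sequence that is hard to average

Let $h\ge1$ be an integer. On $\mathbb Z$, define $b:=h^{-1}\mathbf 1_{[0,h-1]}$ and the convolution $\kappa:=b*b$. Then $\kappa$ is nonnegative, has sum $1$, and is supported on $[0,2h-2]$. Young's inequality gives $\|\kappa\|_2\le h^{-1/2}$ and $\|\Delta\kappa\|_2\le2h^{-3/2}$.

For finitely supported $\chi$, the vectors $\xi^k(i):=(\kappa*\chi)(k-i)$ are translates of one another in $\ell^2(\mathbb Z)$. They are therefore stationary, and
$$
\|\xi^k\|\le\|\chi\|_2,\qquad\|\Delta\xi^k\|\le h^{-1/2}\|\Delta\chi\|_1,\qquad\|\Delta^2\xi^k\|\le2h^{-3/2}\|\Delta\chi\|_1 .\tag{8}
$$

Divide $\mathbb Z$ into the cells $I_j:=\{jh,\dots,jh+h-1\}$. The vectors $\xi^0,\dots,\xi^K$ are supported on finitely many cells, so we regard them as finite-dimensional. Put
$$
m_j^k:=\sum_{i\in I_j}\kappa(k-i)\ge0 .
$$
For each $k$, these numbers have sum $1$, and at most three of them are nonzero.

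**Lemma 5.** *Let $n\ge1$ be an integer with $16nh^2\ge K$ and $16nh^4\ge K^2$. There is a slow stationary sequence with $\|\xi^k\|\le1$ and the following property. If $\sum_ka_k=1$ and at most $n$ of the numbers $\bar m_j:=\sum_ka_km_j^k$ are nonzero, then*
$$\Big\|\sum_ka_k\Delta\xi^k\Big\|\ge\frac1{8nh}.$$

*Proof.* Let $L:=16nh$. Take $\chi(i):=L^{-1/2}(1-i/L)$ for $0\le i\le L$, and $\chi(i):=0$ otherwise. Then $\|\chi\|_2\le1$ and
$$
\Delta\chi=L^{-1/2}\big(\mathbf 1_{\{0\}}-L^{-1}\mathbf 1_{[1,L]}\big),\qquad\|\Delta\chi\|_1=2L^{-1/2}.
$$
By (8), the resulting sequence is slow. With $\mu(i):=\sum_ka_k\kappa(k-i)$ and $\rho:=L^{-1}\mathbf 1_{[-L,-1]}$, we have
$$
\sum_ka_k\Delta\xi^k=L^{-1/2}(\mu-\rho*\mu).\tag{9}
$$

The sum of $\mu$ over $I_j$ is $\bar m_j$. Write $\mu=\mu_1+\mu_2$, where $\mu_1$ is the restriction of $\mu$ to the cells with $\bar m_j\ne0$. Then
$$
1\le\|\mu_1\|_1\le\sqrt{nh}\,\|\mu\|_2,\qquad\|\rho*\mu_1\|_2\le L^{-1/2}\|\mu_1\|_1\le\tfrac14\|\mu\|_2 .
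$$
The sequence $\mu_2$ sums to zero on every cell. Thus $\psi(i):=\sum_{l\le i}\mu_2(l)$ is a partial sum within a single cell, and $\|\psi\|_2\le h\|\mu_2\|_2$. It follows that
$$
\|\rho*\mu_2\|_2=\|\Delta\rho*\psi\|_2\le\frac{2h}{L}\|\mu\|_2\le\tfrac18\|\mu\|_2 .
$$
So the norm of (9) is at least $\frac12L^{-1/2}\|\mu\|_2\ge\frac12(Lnh)^{-1/2}=1/(8nh)$. ∎

### 4.3 Proof of Theorem 3

In every instance, $r(\bar w)=-\sum_ka_k\Delta z^k$. It suffices to bound one direct summand of this vector from below. In each construction, all summands of $(y^0,z^0)$ have norms bounded by absolute constants, so $R\le C$.

**(a)** Take $h:=\lceil K^{1/2}N^{-1/4}\rceil\le2K^{1/2}N^{-1/4}$ and $n:=3N$ in Lemma 5. Form the path of Lemma 4(i) from this sequence and add the carrier. The direct sum $(y_2^k,z_2^k)$ is an orthogonal path with $D>0$. Let $\mathcal Y_2$ be its space, and let $g_2$ be the indicator function of $\operatorname{span}\{y_2^k\}$. Orthogonality gives $z_2^k\in\partial g_2(y_2^k)$.

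Next we attach the matrix block. Let $e_0,\dots,e_K$ be the standard basis of $\mathbb R^{K+1}$. For $\varepsilon\ge0$ and $0\le k\le K$, put
$$
v^k:=\frac{e_0+\varepsilon e_k}{\|e_0+\varepsilon e_k\|},\qquad z_1^k:=v^k(v^k)^{\mathsf T},\qquad y_1^k:=\varepsilon z_1^k .
$$
Then $z_1^k$ is a subgradient of the nuclear norm at $y_1^k$. Keep the numbers $\phi_k$ unchanged. At $\varepsilon=0$ we have $x_1^k=0$, so the new block does not affect $D$. By continuity, $D>0$ for some $\varepsilon\in(0,1]$, and Lemma 3 yields an instance.

The vectors $v^1,\dots,v^K$ are linearly independent, so $\sum_ka_ky_1^k$ has rank $\|a\|_0$. If this rank is at most $N$, then at most $3N$ of the $\bar m_j$ are nonzero. Lemma 5 gives
$$
\|r(\bar w)\|\ge\frac1{24Nh}\ge\frac1{48K^{1/2}N^{3/4}} .
$$

**(b)** Take $h:=\lceil\sqrt K\rceil\le2\sqrt K$ and $n:=N$ in Lemma 5, and let $\xi$ be the resulting sequence. We add a second sequence that makes the numbers $\bar m_j$ visible in $\bar y_1$:
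$$
\zeta^k(i):=(\kappa*\chi')(k-i),\qquad\chi':=h^{-1/2}\mathbf 1_{[-3h,3h]} .
$$
By (8), it is slow and stationary, with $\|\zeta^k\|^2\le7$. The vectors $e_j:=h^{-1/2}\mathbf 1_{I_j}$ are orthonormal, and
$$
0\le\langle e_j,\zeta^k\rangle\le1,\qquad\langle e_j,\zeta^k\rangle=1\ \text{ whenever }m_j^k>0 .\tag{10}
$$
Indeed, $0\le\zeta^k(i)\le h^{-1/2}$, with equality on the right when $-h\le k-i\le3h$. If $m_j^k>0$, then $0\le k-i\le2h-2$ for some $i\in I_j$, so the equality holds throughout $I_j$.

The direct sum of the $\xi$-path, the $\zeta$-path and the carrier is orthogonal and has $D\ge\omega>0$. Let $\mathcal Y_1$ be spanned by the vectors $(0,e_j)$ in the space of the $\zeta$-path, with the $\ell_1$ norm in this basis. Let $\mathcal Y_2$ be its orthogonal complement in the whole space. All $y^k$ lie in $\mathcal Y_2$. Taking $g_2$ to be the indicator function of their span gives $z_2^k\in\partial g_2(y_2^k)$.

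Now replace $y_1^k=0$ by $y_1^k:=\varepsilon(m_j^k)_j$ for $1\le k\le K$. By (10), $z_1^k$ is a subgradient of the $\ell_1$ norm at $y_1^k$. For small $\varepsilon>0$ we still have $D>0$, so Lemma 3 yields an instance. On it, $\bar y_1=\varepsilon(\bar m_j)_j$. If $\nu(\bar y)\le N$, Lemma 5 gives
$$
\|r(\bar w)\|\ge\frac1{8Nh}\ge\frac1{16K^{1/2}N}.
$$

**(c)** Put $h:=(K/N)^{1/2}\ge1$, which need not be an integer here, and $\alpha:=K^{-3/4}N^{-1/4}$. Then $\alpha^2/h=K^{-2}$ and $\alpha^2Nh=K^{-1}$. Let
$$
x^k:=\alpha\max\{0,\,1-\operatorname{dist}(k,\operatorname{supp}a)/h\},
$$
and define a scalar path by
$$
y^k:=0,\qquad z^k:=\sum_{i=1}^kx^i,\qquad\phi_k:=\sum_{i=1}^k(x^i)^2-z^kx^k .
$$
Its associated vectors are these $x^k$ and $p^k=-z^k$. We have
$$
0\le x^i\le\alpha,\qquad|x^i-x^l|\le\alpha|i-l|/h,\qquad\sum_ix^i\le\alpha N(h+1)\le2\alpha Nh .
$$
Substitution gives $D(k,l)=\pm\sum_ix^i(x^i-x^l)$, where the sum runs over $\min\{k,l\}<i\le\max\{k,l\}$. Hence
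$$
|D(k,l)|\le\min\{\alpha^2(k-l)^2/h,\ 2\alpha^2Nh\}\le2\omega(k,l).
$$
Likewise, $D(*,k)=\phi_k\ge-2/K$ and $D(k,*)=-\sum_{i\le k}(x^i)^2\ge-2/K$.

Adding the carrier thus gives an orthogonal path with $D>0$. Define $g_2$ and attach the matrix block exactly as in (a). Then $\nu(\bar y)=N$. Since $x^k=\alpha$ on the support of $a$, the scalar component of $r(\bar w)$ is $-\sum_ka_kx^k=-\alpha$. ∎

**Remark 1.** The instances depend on $K$ and $N$, and their dimension grows with $K$. Theorem 3 therefore concerns dimension-free guarantees. It does not describe the asymptotics on one fixed problem. We have not tried to optimize $C$.

**Remark 2.** The theorem counts exact zeros and exact rank, and it does not cover thresholding after averaging. In the sparse case, the entries of $\bar y_1$ with $|q_{1,i}^*|\le1-\delta$ have total magnitude at most $G(\bar w)/\delta$, because $G(\bar w)\ge\|\bar y_1\|_1-\langle q_1^*,\bar y_1\rangle$. The extra entries of an accurate average can be numerous, but they are small.

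## 5 The accelerated semi-proximal ADMM

We now compare these limits with the method of [7].

> **Algorithm 3** (AsPADMM [7]). Choose $\tau\in(0,1)$ and set $y^{-1}=y^0$ and $\theta^k:=1/(1+k(1-\tau))$ for $k\ge-1$. For $k=0,1,\dots$:
> 1. $v^k:=y^k+\theta^k(1/\theta^{k-1}-1)(y^k-y^{k-1})$;
> 2. $x^{k+1}:=\arg\min_x\ \mathcal L_{\lambda/\theta^k}(x,v^k,z^k)+\frac12\|x-x^k\|_{\mathcal S}^2$;
> 3. $y^{k+1}:=\arg\min_y\ \mathcal L_{\lambda/\theta^k}(x^{k+1},y,z^k)+\frac12\|y-y^k\|_{\mathcal T}^2$;
> 4. $z^{k+1}:=z^k-\tau\lambda\,r(w^{k+1})$.

As in [7], assume that $\Sigma_f+\mathcal S+\lambda A^*A\succ0$ and $\Sigma_g+\mathcal T+\lambda B^*B\succ0$, where $\Sigma_f,\Sigma_g\succeq0$ are convexity moduli of $f$ and $g$. In our notation, [7, Theorem 2 and Corollary 1] give
$$
\|r(w^{K+1})\|\le\frac{6R\,\theta^K}{\sqrt\lambda},\qquad|F(w^{K+1})-F(w^*)|\le\Big(\frac{R^2}2+\frac{6R\|z^*\|}{\sqrt\lambda}\Big)\theta^K .
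$$
The summed energy inequality in that proof also shows that $\hat z^{k+1}:=z^k-(\lambda/\theta^k)\,r(w^{k+1})$ satisfies
$$
\tfrac1\lambda\|\hat z^{k+1}-z^*\|^2+\|y^{k+1}-y^*\|_{\mathcal T}^2\le R^2\qquad(k\ge0).\tag{11}
$$

**Proposition 1.** *Under (2), the iterates of Algorithm 3 satisfy $\nu(y^k)\le n_\delta+4\Lambda$ for all $k\ge1$. There are problems with $n_\delta=0$ and arbitrarily large $\Lambda$ on which $\nu(y^k)=\Lambda/4$ for all $k\ge1$.*

*Proof.* Step 3 gives $q:=B^*\hat z^{k+1}-\mathcal T(y^{k+1}-y^k)\in\partial g(y^{k+1})$. By (11),
$$
\|q-q^*\|\le\|B\|\|\hat z^{k+1}-z^*\|+\|\mathcal T\|^{1/2}\big(\|y^{k+1}-y^*\|_{\mathcal T}+\|y^k-y^*\|_{\mathcal T}\big)\le2\beta R .
$$
The first claim follows from Lemma 1.

For the second, consider (5) on $\mathbb R^n$ with $f$ the indicator function of $\{0\}$ and $g=\|\cdot\|_1$. Take $\lambda=\delta=1$, $\mathcal S=\mathcal T=0$, $u^*=0$, $y^0=0$ and $z^0=(2,\dots,2)$. Then $n_\delta=0$ and $\Lambda=4n$. By induction, in every coordinate,
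$$
y_i^{k+1}=\theta^k(z_i^k-1)>0,\qquad z_i^{k+1}-1=(1-\tau\theta^k)(z_i^k-1)>0 .
$$
Hence $\nu(y^k)=n$ for all $k\ge1$. ∎

On the instances of Theorem 3, Algorithm 3 with a fixed $\tau$ thus reaches the error $O(1/K)$ with $\nu=O(1)$. No rule for combining ADMM iterates can guarantee this.

## 6 Applications

### 6.1 Application to the Lasso problem

For a regularization weight $\eta>0$, write the Lasso problem as (5) with $f(x)=\frac1{2\eta}\|\Phi x-d\|^2$ and $g=\|\cdot\|_1$. Take $\mathcal T=0$ and the linearizing operator $\mathcal S=(\|\Phi\|^2I-\Phi^*\Phi)/\eta$.

Here $q^*=\Phi^*(d-\Phi x^*)/\eta$. So $n_\delta$ counts the columns of $\Phi$ whose absolute correlation with the optimal residual exceeds $(1-\delta)\eta$. By Theorem 2, averaging the second half of the iterates gives the error $O(1/K)$ with at most $n_\delta+4\Lambda\sqrt K$ selected variables.

### 6.2 Application to robust low-rank completion

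Let $\Pi_\Omega$ keep the observed entries of a matrix, and consider
$$
\min\{\eta\|\Pi_\Omega x\|_1+\|y\|_*\mid x+y=c\}.
$$
Algorithm 2 with $N=\lfloor K^{2/3}\rfloor$ has expected error $O(1/K)$. Its output $\bar y$ is a sum of at most $K^{2/3}(n_\delta+\Lambda)$ rank-one matrices. The singular value thresholding steps already compute these factors, so no further decomposition is needed.

The error bounds of Theorem 1 also apply to the multi-block symmetric Gauss–Seidel sPADMM with unit step length, since that method is Algorithm 1 with particular fixed operators $\mathcal S$ and $\mathcal T$ [21].

## 7 Conclusion

We determined what lies between the non-ergodic and ergodic convergence rates of the sPADMM. With $N\le K^{2/3}$ iterates, the optimal rate is $K^{-1/2}N^{-3/4}$, and a randomized average attains it. For $\ell_1$ problems with $O(N)$ extra nonzeros and $N\le\sqrt K$, the optimal rate is $K^{-1/2}N^{-1}$, and a tail average attains it. The AsPADMM avoids both trade-offs, which gives a rigorous basis for its original motivation. For weights fixed in advance, we showed that the rate $O(1/K)$ requires a constant fraction of all iterates. The exact rate of such weights for intermediate $N$ remains open.

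## Appendix A. Proof of Lemma 2

Define
$$
Q(u):=\|u\|_H^2+2\langle By,z\rangle=\|x\|_{\mathcal S}^2+\|y\|_{\mathcal T}^2+\tfrac1\lambda\|z+\lambda By\|^2\ \ge\ \|y\|_{\mathcal T}^2 .
$$
Let a tilde denote the difference of two sequences satisfying (4). Using $A\tilde x^k=-\Delta\tilde z^k/\lambda-B\tilde y^k$, we obtain
$$
\langle\tilde p^k,\tilde x^k\rangle+\langle\tilde q^k,\tilde y^k\rangle=-\langle\tilde u^k,\Delta\tilde u^k\rangle_H-\langle B\Delta\tilde y^k,\Delta\tilde z^k\rangle .
$$
Equivalently,
$$
\|\tilde u^{k-1}\|_H^2-\|\tilde u^k\|_H^2=Q(\Delta\tilde u^k)+2\langle\tilde p^k,\tilde x^k\rangle+2\langle\tilde q^k,\tilde y^k\rangle .\tag{12}
$$
The last two terms are nonnegative by monotonicity. Since $\tilde q^k=B^*\tilde z^k-\mathcal T\Delta\tilde y^k$, it follows that
$$
\|\tilde q^k\|^2\le\beta^2\big(\tfrac1\lambda\|\tilde z^k\|^2+\|\Delta\tilde y^k\|_{\mathcal T}^2\big)\le\beta^2\big(\|\tilde u^k\|_H^2+Q(\Delta\tilde u^k)\big)\le\beta^2\|\tilde u^{k-1}\|_H^2 .\tag{13}
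$$

We need one more inequality. For $j\in\{1,2\}$ and $k\ge j+1$, (4) gives
$$
\Delta^jq^k=B^*\Delta^jz^k-\mathcal T(\Delta^jy^k-\Delta^jy^{k-1}).
$$
Take the inner product with $\Delta^jy^k$ and use $-2\langle\mathcal T(a-a'),a\rangle\le\|a'\|_{\mathcal T}^2$. This yields
$$
\|\Delta^ju^k\|_H^2\le Q(\Delta^ju^k)+Q(\Delta^ju^{k-1})-2\langle\Delta^jq^k,\Delta^jy^k\rangle .\tag{14}
$$

**(i)** Take $\tilde u^k=u^k-u^*$. By convexity, $G(w^k)\le\langle\tilde p^k,\tilde x^k\rangle+\langle\tilde q^k,\tilde y^k\rangle$. So (12) gives $\|u^k-u^*\|_H\le R$ and
$$
\sum_{k\ge1}\big(Q(\Delta u^k)+2G(w^k)\big)\le R^2 .\tag{15}
$$
The bound on $q^k-q^*$ follows from (13).

**(ii)** Take $\tilde u^k=u^k-u^{k-1}$. By (12), the sequence $\|\Delta u^k\|_H$ is nonincreasing, and
$$
\sum_{k\ge n+1}Q(\Delta^2u^k)\le\|\Delta u^n\|_H^2 .\tag{16}
$$
Sum (14) with $j=1$ over $2\le k\le n$. Since $\langle\Delta q^k,\Delta y^k\rangle\ge0$, (15) gives $(n-1)\|\Delta u^n\|_H^2\le2R^2$. Hence $\|\Delta u^n\|_H^2\le4R^2/n$. By (13), $\|\Delta q^{n+1}\|\le\beta\|\Delta u^n\|_H$.

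**(iii)** For $j=2$, the last term of (14) has no definite sign. We control it by comparing the run with its shift by two steps. Let $d_k:=\langle q^k-q^{k-2},y^k-y^{k-2}\rangle$ for $k\ge3$. Expanding the inner products gives
$$
\langle\Delta^2q^k,\Delta^2y^k\rangle+d_k=2\langle\Delta q^k,\Delta y^k\rangle+2\langle\Delta q^{k-1},\Delta y^{k-1}\rangle\ge0 .
$$
So the last term of (14) is at most $2d_k$. Applying (12) to $\tilde u^k=u^k-u^{k-2}$, we get
$$
2\sum_{k\ge n+2}d_k\le\|u^{n+1}-u^{n-1}\|_H^2\le4\|\Delta u^n\|_H^2 .
$$
Together with (14) and (16), this shows that
$$
\sum_{k\ge n+2}\|\Delta^2u^k\|_H^2\le6\|\Delta u^n\|_H^2\le\frac{24R^2}{n}.
$$
Finally, $\lambda\|\Delta r^k\|^2=\|\Delta^2z^k\|^2/\lambda\le\|\Delta^2u^k\|_H^2$. ∎
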